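\documentclass[11pt]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lmm}[thm]{Lemma}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\bbx}{\mathbf{X}}
\newcommand{\hb}{\hat{\beta}}
\newcommand{\bo}{\beta^{\circ}}
\newcommand{\hs}{\hat{\Sigma}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Assumptionless variable selection]{Assumptionless variable selection by the Lasso with random weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Lasso predicts well under almost no assumptions, but the guarantees for the variables that it selects need strong conditions on the design. We show that if each coefficient's penalty is multiplied by an independent random weight close to one, then the selected variables, their signs and their coefficients are consistent for those of the population Lasso, uniformly over all bounded designs. No irrepresentable, eigenvalue or minimum signal condition is needed, and the penalty may be within logarithmic factors of the usual one. For fixed designs we find the exact order of the worst-case fraction of selection errors, and show that no procedure improves on it.
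\end{abstract}
\maketitle

\section{Introduction}\label{intro}
The Lasso of Tibshirani \cite{tibs96} fits a linear regression by minimizing the residual sum of squares plus a multiple of the $\ell^1$ norm of the coefficients. Its output is used in two ways. The fitted function is used to predict, and the list of nonzero coefficients, with their signs and sizes, is read as a description of the covariates that matter.

The theory for these two uses is very uneven. For prediction it is enough that the covariates are bounded and that the true coefficients have a moderate $\ell^1$ norm. This is the subject of Chatterjee's note \cite{chatterjee13}; see also Greenshtein and Ritov \cite{gr}, Rigollet and Tsybakov \cite{rigollet} and Bartlett et al.~\cite{bmn}. For variable selection, the theorems of Meinshausen and B\"uhlmann \cite{mb06}, Zhao and Yu \cite{zhaoyu} and Wainwright \cite{wainwright} need an irrepresentable condition, an eigenvalue condition and a lower bound on the nonzero coefficients. Bounds for the coefficients need restricted eigenvalue or compatibility conditions \cite{brt, bg11}. Such conditions can rarely be checked, and with correlated covariates the selected model is unstable \cite{xcm}. As \cite{chatterjee13} points out, a bound on the prediction error says nothing about interpretation.

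Without conditions on the design the true coefficients are not identifiable. One can still ask whether the Lasso finds the model that it would find if it were given the whole population. If it does, the selected variables describe the population and not the sample at hand. For the ordinary Lasso even this is false. The purpose of this paper is to show that it becomes true, for every bounded design, after a single small random perturbation of the penalty.

\section{The setup}\label{setup}
The model is that of \cite{chatterjee13}. Let $X=(X_1,\ldots,X_p)$ be a random vector with $|X_j|\le M$ for each $j$ and with arbitrary dependence between its coordinates. Let
\begin{equation}\label{model}
Y=\beta^*\cdot X+\ve, \qquad \|\beta^*\|_1\le K,
\end{equation}
where $\ve\sim N(0,\sigma^2)$ is independent of $X$. The data are $n\ge 3$ independent copies $(Y_i,X_{i,1},\ldots,X_{i,p})$ of $(Y,X)$. We write $\Sigma:=\ee(XX^\top)$, $\hs$ for its sample version, and $\|v\|_G^2:=v\cdot Gv$. The principal submatrix of $G$ indexed by a set $S$ is denoted by $G_S$. The letters $c$ and $C$ stand for positive universal constants, whose values may change from line to line.

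Put
\[
L:=\log(np), \qquad a:=4L.
\]
Independently of the data, draw i.i.d.\ weights $w_1,\ldots,w_p$ from the density $f$ on $[1/2,3/2]$ that is proportional to $e^{-a|x-1|}$. A typical weight differs from $1$ by about $1/a$. For $\lambda>0$, let $\hb$ be the minimizer of
\begin{equation}\label{lasso}
\frac1{2n}\sum_{i=1}^n\biggl(Y_i-\sum_{j=1}^p\beta_jX_{i,j}\biggr)^2+\lambda\sum_{j=1}^p w_j|\beta_j|.
\end{equation}
This is the ordinary Lasso after a rescaling of the columns. It is one draw of the randomized Lasso of Meinshausen and B\"uhlmann \cite{mb10}, with a particular law for the weights. Unless stated otherwise, probabilities and expectations refer to both the data and the weights.

\section{Selection error}\label{selerr}
The \emph{population Lasso} $\bo$ is the minimizer of
\[
\frac12\,\ee(Y-\beta\cdot X)^2+\lambda\sum_{j=1}^p w_j|\beta_j|,
\]
with the same weights. It does not depend on the data. Both $\hb$ and $\bo$ are almost surely unique. Let $\hat S$ and $S^\circ$ be their supports. We will see that for every design,
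\begin{equation}\label{target}
\|\bo-\beta^*\|_\Sigma^2\le 3K\lambda, \qquad
\ee|S^\circ|\le M^2\,\ee\tr\bigl(\Sigma_{S^\circ}^{-1}\bigr)\le \frac{24LKM^2}{\lambda}.
\end{equation}
Thus $\bo$ predicts nearly as well as $\beta^*$, it uses few variables, and the collinearity among those variables is under control.

The \emph{selection error} is
\[
d:=\#\{j:\sign(\hb_j)\ne\sign(\bo_j)\},
\]
where $\sign(0)=0$. It counts false inclusions, false exclusions and wrong signs. We compare it with the size of the target model, measured by
\[
s:=1+\ee|S^\circ|.
\]

The following example shows why the weights are needed. Let $\xi_0,\xi_1$ be independent random signs, and let $X_1=\xi_0+\alpha\xi_1$, $X_2=\xi_0-\alpha\xi_1$ and $Y=\xi_0+\ve$, with $\sigma=1$ and $0<\alpha<1$. Take $w_1=w_2=1$, any $n$ and any $\lambda\in(0,1)$. Then $\bo_1=\bo_2=(1-\lambda)/2$. If $\hb_1$ and $\hb_2$ are both positive, then the sample means of $\xi_0$ and $\xi_1$ times the residual equal $\lambda$ and $0$. When these two linear equations are solvable, they determine $A=\hb_1+\hb_2$ and $B=\alpha(\hb_1-\hb_2)$, the solution does not depend on $\alpha$, and $B\ne0$ almost surely. Positivity requires $|B|<\alpha A$. So with probability tending to one as $\alpha\to0$, we have $d\ge1$ and $\|\hb-\bo\|_2\ge(1-\lambda)/2$. Hence no sample size makes the ordinary Lasso uniformly close to its population version, even when $p=2$.

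\section{Selection consistency of the Lasso}\label{mainsec}
The main result is that with random weights the selection error is a vanishing fraction of the model size, and the coefficients are consistent, as soon as $\lambda$ exceeds $n^{-1/2}$ by a logarithmic factor.

\begin{thm}\label{mainthm}
Consider the setup of Section \ref{setup}. Suppose that $\lambda\le KM^2$, and let
\[
\rho:=\frac{M(\sigma+KM)L^{3/2}}{\lambda\sqrt n}.
\]
There are universal constants $c$ and $C$ such that if $\rho\le c$, then
\begin{equation}\label{main1}
\ee(d)\le C\rho^{2/3}s, \qquad \ee\sqrt d\le C\sqrt{\rho s},
\end{equation}
and
\begin{equation}\label{main2}
\ee\|\hb-\bo\|_2\le CK\rho, \qquad \ee\|\hb-\beta^*\|_\Sigma^2\le CK\lambda.
\end{equation}
\end{thm}

The restriction $\lambda\le KM^2$ is harmless, since beyond it the zero vector has prediction error at most $K\lambda$. The second bound in \eqref{main1} gives $d=O(\rho s)$ in probability. Suppose that $K$, $M$ and $\sigma$ are fixed and $L^{3/2}n^{-1/2}\ll\lambda\ll1$. Then one estimator is consistent for prediction, selection and estimation, uniformly over all designs. Three consequences are worth recording.

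First, \eqref{target} and \eqref{main1} give
\[
\pp(\sign\hb\ne\sign\bo)\le C\sqrt{\rho s}\le C\biggl(\frac{KM^3(\sigma+KM)L^{5/2}}{\lambda^2\sqrt n}\biggr)^{1/2}.
\]
So all signs are recovered if $\lambda\gg L^{5/4}n^{-1/4}$. If $s$ is bounded, $\lambda\gg L^{3/2}n^{-1/2}$ is enough.

Second, $S^\circ$ is independent of the data. A confidence statement that has level $1-\alpha$ for each fixed model therefore has level at least $1-\alpha-C\sqrt{\rho s}$ for the selected model, with no correction for selection. Also, two independent studies that share the weights select nearly the same variables when $\rho$ is small. When $\rho s$ is small they select exactly the same variables with high probability, which is replicability in the sense of Impagliazzo et al.~\cite{ilps}.

Third, there is a target that does not depend on the draw of the weights. The selection probabilities $\pp(j\in\hat S\mid\text{data})$ estimate the numbers $\pp(j\in S^\circ)$, and the expected sum of the absolute errors is at most $C\rho^{2/3}s$.

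The closest earlier work is \cite{mb10}, where many draws of the randomized Lasso are aggregated to recover the support of $\beta^*$ without the irrepresentable condition. That theorem still assumes sparse eigenvalue bounds and a minimum signal. Ng and Newton \cite{ngnewton} prove selection consistency for randomly weighted versions of the Lasso under the irrepresentable condition. These results concern $\beta^*$, which Theorem~\ref{mainthm} does not claim to recover. The comparison with the population or noiseless solution is also not new. Knight and Fu \cite{knightfu} prove convergence to it for fixed $p$ and a fixed nonsingular $\Sigma$. Koltchinskii \cite{kol09} studies it for penalties close to $\ell^1$, and van de Geer \cite{vdg18} bounds the distance to it in prediction norm. To our knowledge, no earlier result shows that the selected model of a Lasso is consistent uniformly over all bounded designs.

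\section{Fixed designs}\label{fixed}
Now let $\bbx=(X_{i,j})$ be a nonrandom matrix with $n^{-1}\sum_iX_{i,j}^2\le M^2$ for each $j$. Let $Y_i=m_i+\ve_i$, where the $m_i$ are arbitrary real numbers and the $\ve_i$ are i.i.d.\ $N(0,\sigma^2)$ with $\sigma>0$. In this section $\bo$ is the minimizer of \eqref{lasso} with $Y_i$ replaced by $m_i$, and $d$ and $s$ are defined as before. Let
\[
\rho_0:=\frac{M\sigma L}{\lambda\sqrt n}.
\]
Here the result is sharper, and it needs neither sparsity nor a linear model.

\begin{thm}\label{fixedthm}
If $\rho_0\le1/60$, then $\ee(d)\le C(\rho_0s+1/n)$.
\end{thm}

The rate $\rho_0$ cannot be improved, by the Lasso or by anything else.

\begin{thm}\label{lowerthm}
Let $1\le k\le\min(n,p)$. There are a design $\bbx$ and a prior on mean vectors $m=\bbx\beta^*$, with $\|\beta^*\|_1\le 2k\lambda/M^2$ and $s\le k+1$, such that the following holds. For every estimator of $\sign\bo$ based on the data and the weights, the number $d$ of errors satisfies, on average over the prior,
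\[
\ee(d)\ge ck\min(1,\rho_0), \qquad \pp(d=0)\le e^{-ck\min(1,\rho_0)}.
\]
\end{thm}

Thus, as $n\to\infty$, the ratio $\ee(d)/s$ tends to zero uniformly over designs and means if and only if $\lambda\sqrt n/(M\sigma L)\to\infty$. Taking $k$ of order $KM^2/\lambda$ shows that the exponent $1/4$ for exact recovery cannot be improved for fixed designs. For $k=1$ the example is also an instance of Section \ref{setup}. So when $KM\le\sigma$, the condition $\rho\to0$ in Theorem \ref{mainthm} is within a factor $\sqrt L$ of being necessary for selection consistency.

We do not claim that the rate for the coefficients in \eqref{main2} is optimal. Their fluctuations satisfy a better bound, which remains valid at the usual size of the penalty.

\begin{thm}\label{varthm}
If $m=\bbx\beta^*$, $\|\beta^*\|_1\le K$ and $12M\sigma\sqrt{L/n}\le\lambda\le KM^2$, then
\[
\ee\bigl\|\hb-\ee(\hb\mid w)\bigr\|_2^2\le\frac{C\sigma^2KL}{n\lambda}.
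\]
\end{thm}

At the smallest permitted $\lambda$, this is of order $(K\sigma/M)\sqrt{L/n}$. For $p\ge n$ that is the order of the squared $\ell^2$ error that the in-sample bound of \cite{chatterjee13} would give if all eigenvalues of the Gram matrix were of order $M^2$.

\section{Proofs of Theorems \ref{mainthm}--\ref{varthm}}
The proof in \cite{chatterjee13} uses the fact that a certain inner product has a definite sign. We keep the corresponding inner product, which is a sum of one nonnegative term for each variable. The random weights ensure that most selection errors contribute a sizable term. On the other hand, the sum is bounded by the noise in $d$ directions only, because the correctly selected variables can be projected out. Comparing the two bounds controls $d$.

By rescaling the covariates, we assume throughout that $M=1$.

\subsection*{The effect of the weights}
Call $(G,b)$ a \emph{problem} if $G$ is a nonrandom positive semidefinite $p\times p$ matrix with $G_{jj}\le1$ and $b$ is in the range of $G$. A solution is a minimizer $\beta$ of
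\[
\tfrac12\|\beta\|_G^2-b\cdot\beta+\lambda\sum_jw_j|\beta_j|.
\]
Conditionally on the data, each Lasso defined above solves a problem. Put $\gamma:=(b-G\beta)/\lambda$. Then $\beta$ is a solution if and only if
\begin{equation}\label{kkt}
|\gamma_j|\le w_j\ \text{ for all } j, \qquad \gamma_j=w_j\sign(\beta_j)\ \text{ if }\beta_j\ne0.
\end{equation}

We first settle uniqueness, by the usual argument (compare \cite{rjt}). All solutions have the same $G\beta$, and hence the same $\gamma$. They are supported in $E:=\{j:|\gamma_j|=w_j\}$. Writing $G=A^\top A$, we see that $\gamma$ is in the range of $A^\top$, so $(\gamma_j)_{j\in E}$ is in the range of $G_E$. If $G_E$ is singular, then some vector $(\pm w_j)_{j\in E}$ is orthogonal to a fixed nonzero null vector of $G_E$. Therefore, for $w$ outside a finite union of hyperplanes through the origin, the solution is unique and $G_S$ is invertible, where $S$ is its support. The hyperplanes depend only on the null space of $G$. We write $H:=G_S^{-1}$, and note that $H_{jj}\ge1/G_{jj}\ge1$ for $j\in S$.

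Fix $j$. For almost every $(w_k)_{k\ne j}$, the hyperplanes exclude only finitely many values of $w_j$, and they do not exclude $3/2$. Let $g_j$ be the value of $\gamma_j$ when $w_j$ is replaced by $3/2$. It does not depend on $w_j$. Define the \emph{margin}
\[
\mu_j:=\bigl||g_j|-w_j\bigr|.
\]
The use of a threshold that is independent of the weight is borrowed from the isolation lemma of Mulmuley, Vazirani and Vazirani \cite{mvv}.

\begin{lmm}\label{threshold}
Almost surely the following hold. If $w_j\ge|g_j|$, then $\beta_j=0$ and $\gamma_j=g_j$. If $w_j<|g_j|$, then $|\beta_j|\ge\lambda\mu_j>0$. Moreover, let $q(x)$ be the value of $|\beta_j|$ when $w_j=x$. Then $q$ is nonincreasing and piecewise affine, and $q'=-\lambda H_{jj}$ at all but finitely many points where $q>0$.
\end{lmm}
\begin{proof}
If $|g_j|\le w_j<3/2$, then the solution for the weight $3/2$ has $j$th coordinate zero, and it satisfies \eqref{kkt} for the weight $w_j$. Conversely, if $\beta_j=0$, then $\beta$ satisfies \eqref{kkt} for the weight $3/2$, so $|g_j|=|\gamma_j|\le w_j$.

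Adding the optimality inequalities for two values $x,x'$ of $w_j$ gives $(x-x')(q(x)-q(x'))\le0$. For a given sign vector the conditions \eqref{kkt} are linear in $(\beta,x)$, so each sign vector occurs on an interval of values of $x$. On that interval, $\beta_S=H(b_k-\lambda w_k\sign\beta_k)_{k\in S}$, which gives $q'=-\lambda H_{jj}\le-\lambda$. Integrating from $w_j$ to $|g_j|$ completes the proof.
\end{proof}

The density $f$ satisfies $|f'|\le af$ inside its support, and $f(1/2)=f(3/2)\le a(np)^{-2}$. Let $\psi(x):=\pp(w_1\le x)+1/p$. Then
\begin{equation}\label{psi}
f\le a\psi, \qquad \psi(x+y)\le e^{a|y|}\psi(x), \qquad \sum_j\ee\,\psi(|g_j|)=1+\ee|S|.
\end{equation}
The first inequality follows by integrating $f'\le af$, the second follows from the first, and the identity follows from Lemma \ref{threshold}.

Part (a) of the next lemma uses an integration by parts of the kind found in the analysis of perturbed leader algorithms \cite{alst}.

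\begin{lmm}\label{weights}
Let $h>0$.
\begin{enumerate}
\item[(a)] If $\|\beta\|_1\le R$ for all solutions and all $w\in[1/2,3/2]^p$, then $\ee|S|\le\ee\tr H\le2aR/\lambda$.
\item[(b)] $\ee\,\#\{j:\mu_j\le h\}\le2\sinh(ah)(1+\ee|S|)$.
\item[(c)] If $ah\le1/2$, then $\ee\sum_je^{-\mu_j/h}\le4ah(1+\ee|S|)$.
\item[(d)] $\ee\,\#\{j\in S:|\beta_j|\le\lambda h\sqrt{H_{jj}}\}\le2ah(1+\ee|S|)$.
\end{enumerate}
\end{lmm}
\begin{proof}
Let $\ee_j$ and $\pp_j$ denote integration over $w_j$ alone. By Lemma \ref{threshold},
\[
\lambda\,\ee_j(H_{jj}1_{\{j\in S\}})\le\int f\,d(-q)\le f(1/2)R+\int f'q\,dx\le\frac{aR}{p}+a\,\ee_j|\beta_j|.
\]
Summing over $j$ proves (a). By \eqref{psi},
\[
\pp_j(\mu_j\le h)=\psi(|g_j|+h)-\psi(|g_j|-h)\le2\sinh(ah)\,\psi(|g_j|)
\]
and
\[
\ee_j\,e^{-\mu_j/h}\le a\psi(|g_j|)\int_\rr e^{a|y|-|y|/h}\,dy\le4ah\,\psi(|g_j|).
\]
These give (b) and (c).

For (d), the set where $0<q\le\lambda h$ has length at most $h$, since $q'\le-\lambda$ there. On the set where $\lambda h<q\le\lambda h\sqrt{H_{jj}}$, we have $(1/q)'\ge1/(\lambda h^2)$, and the monotone function $1/q$ lies between $0$ and $1/(\lambda h)$. So this set also has length at most $h$. Both sets lie to the left of $|g_j|$, where $f\le a\psi(|g_j|)$. Now sum over $j$.
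\end{proof}

Next consider two problems with the same weights and the same $\lambda$. Distinguish their quantities by a hat and a circle. Let $D$ be the set of indices at which the signs of the two solutions differ, and put
\[
B_j:=\lambda(\hat\gamma_j-\gamma^\circ_j)(\hb_j-\bo_j).
\]

\begin{lmm}\label{compare}
If $j\notin D$, then $B_j=0$. If $j\in D$, then $B_j\ge\lambda^2\hat\mu_j\mu_j^\circ$. If $\hb_j\bo_j<0$, then also $B_j\ge\lambda^2\mu^\circ_j$.
\end{lmm}
\begin{proof}
The first claim is immediate from \eqref{kkt}. If $\bo_j=0\ne\hb_j$, then Lemma~\ref{threshold} gives $B_j\ge\lambda(w_j-|g_j^\circ|)|\hb_j|\ge\lambda^2\mu_j^\circ\hat\mu_j$. The case $\hb_j=0\ne\bo_j$ is symmetric. If the signs are opposite, then $B_j\ge2\lambda w_j|\bo_j|\ge\lambda^2\mu_j^\circ$, and $\hat\mu_j=|\hat g_j|-w_j\le1$.
\end{proof}

Finally we record the standard bounds on the $\ell^1$ norm. Comparing the objective at a solution $\beta$ and at $\beta^*$ gives
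\[
\tfrac12\|\beta-\beta^*\|_G^2+\tfrac\lambda2\|\beta\|_1\le\|b-G\beta^*\|_\infty(\|\beta\|_1+K)+\tfrac32\lambda K.
\]
In particular, for all $w\in[1/2,3/2]^p$,
\begin{equation}\label{l1}
\|b-G\beta^*\|_\infty\le\lambda/4\quad\Longrightarrow\quad\|\beta\|_1\le7K.
\end{equation}
For the population problem $b=G\beta^*$, so $\|\bo\|_1\le3K$ and $\|\bo-\beta^*\|_\Sigma^2\le3K\lambda$. With Lemma \ref{weights}(a), this proves \eqref{target}. Comparing the values of \eqref{lasso} at $\hb$ and $\beta^*$ also shows that in the linear model we always have
\begin{equation}\label{crude}
\|\hb\|_1\le3K+\frac1{n\lambda}\sum_{i=1}^n\ve_i^2.
\end{equation}

\subsection*{Proof of Theorem \ref{fixedthm}}
Let $h:=\sigma/(\lambda\sqrt n)$, so that $ah=4\rho_0\le1/15$. Put $v:=\hb-\bo$, and let $\ve$ denote the vector of errors. Then
\[
\lambda(\hat\gamma-\gamma^\circ)=n^{-1}\bbx^\top(\ve-\bbx v).
\]
For $J\subseteq\{1,\ldots,p\}$, let $V_J$ be the span of the columns of $\bbx$ indexed by $J$. Let $\Pi_J$ be the orthogonal projection onto the orthogonal complement of $V_{S^\circ\setminus J}$ in $V_{S^\circ\cup J}$. Its rank is at most $|J|$, and it does not depend on $\ve$.

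The vector $\bbx v$ lies in $V_{S^\circ\cup D}$. The vector $\ve-\bbx v$ is orthogonal to $V_{S^\circ\setminus D}$, because $\hat\gamma_j=\gamma_j^\circ$ for $j\in S^\circ\setminus D$. Therefore
\begin{equation}\label{proj}
n\sum_{j}B_j=(\ve-\bbx v)\cdot\bbx v=(\Pi_D\ve-\Pi_D\bbx v)\cdot\Pi_D\bbx v\le\tfrac14\|\Pi_D\ve\|_2^2.
\end{equation}
Let $x_j:=\mu_j^\circ/h$, which is a function of $w$. The moment generating function of the chi-squared distribution gives
\[
\ee\biggl[\sum_J\exp\biggl(\frac{\|\Pi_J\ve\|_2^2}{4\sigma^2}-\sum_{j\in J}x_j\biggr)\biggm|w\biggr]\le\prod_j(1+\sqrt2e^{-x_j})\le\exp\biggl(\sqrt2\sum_je^{-x_j}\biggr).
\]
Keep only the term $J=D$, and apply Jensen's inequality, \eqref{proj} and Lemma~\ref{weights}(c). This gives
\begin{equation}\label{upper}
\ee\sum_{j\in D}\biggl(\frac{B_j}{\lambda^2h^2}-x_j\biggr)\le Cahs.
\end{equation}

Let $Z_j:=(B_j/(\lambda h)^2-x_j-1)1_{\{j\in D\}}$. We claim that
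\begin{equation}\label{onedim}
\ee_jZ_j\ge-22\,\pp_j(x_j\le20)-12f(1/2).
\end{equation}
Fix the data and the other weights, so that $\hat g_j$ and $g_j^\circ$ are fixed. Write $x=x_j$ and $y=\hat\mu_j/h$. If $\hb_j\bo_j<0$, then Lemma \ref{compare} gives $Z_j\ge x/h-x-1\ge-1_{\{x\le1\}}$. In the remaining case of $j\in D$, exactly one of the two coefficients vanishes. Up to endpoints, this happens precisely when $w_j$ lies in the interval $I$ between $|\hat g_j|$ and $|g_j^\circ|$. On $I$ we have
\[
Z_j\ge x(y-1)-1, \qquad x+y=\ell,
\]
where $\ell:=|I|/h\le3/(2h)$. If $\ell\le20$, then $Z_j\ge-21$ and $x\le20$ on $I$, and \eqref{onedim} follows.

Suppose that $\ell>20$. Let $I_1$ and $I_2$ be the parts of $I$ where $y\le2$ and $6\le y\le10$, respectively. Their lengths are $2h$ and $4h$. We have $Z_j\ge-2\ell$ on $I_1$, $Z_j\ge2\ell$ on $I_2$, and $Z_j\ge-1_{\{x\le1\}}$ on the rest of $I$. Within its support, $f$ changes by a factor of at most $e^{10ah}\le2$ over a distance $10h$. So if $I_2\subseteq[1/2,3/2]$, then $\pp_j(I_2)\ge\pp_j(I_1)$, and the total contribution of these two intervals is nonnegative. Otherwise every point of $I_1\cap[1/2,3/2]$ is within $10h$ of an endpoint of the support. In that case $2\ell\,\pp_j(I_1)\le(3/h)\cdot4hf(1/2)=12f(1/2)$. This proves \eqref{onedim}.

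By \eqref{onedim} and Lemma \ref{weights}(b), $\ee\sum_jZ_j\ge-Cahs-C/n$. The left side of \eqref{upper} equals $\ee(d)+\ee\sum_jZ_j$, and the theorem follows. \qed

\subsection*{Proof of Theorem \ref{lowerthm}}
Let the first $k$ columns of $\bbx$ be orthogonal, of length $\sqrt n$, with the first one constant. Let the other columns and their coefficients be zero. Put $h:=\min(\sigma/(\lambda\sqrt n),1/2)$. Under the prior, let $\beta_1^*,\ldots,\beta_k^*$ be independent and equal to $\lambda(1\pm h)$ with equal probabilities.

For $j\le k$ we have $\bo_j=(\beta_j^*-\lambda w_j)_+$. So when $|w_j-1|<h$, finding $\sign\bo_j$ is the same as finding $\beta_j^*$. The least squares estimates are sufficient, and they are independent $N(\beta_j^*,\sigma^2/n)$ variables. Given $w$, the Bayes rule for either criterion therefore treats the coordinates separately. Since $\lambda h\le\sigma/\sqrt n$, it errs at each coordinate with $|w_j-1|<h$ with probability at least $\pp(N(0,1)>1)$. These errors are independent. Both bounds now follow from $\pp(|w_j-1|<h)\ge1-e^{-ah}\ge c\min(1,\rho_0)$. \qed

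\subsection*{Proof of Theorem \ref{varthm}}
For almost every $w$, the vector $\hb$ is a continuous, piecewise affine function of $(Y_1,\ldots,Y_n)$. The nonzero rows of its Jacobian form the matrix $n^{-1}\hat H\bbx_{\hat S}^\top$, where $\bbx_{\hat S}$ consists of the selected columns. The squared Frobenius norm of this matrix is $n^{-1}\tr\hat H$. The Gaussian Poincar\'e inequality therefore bounds the left side in the theorem by $n^{-1}\sigma^2\,\ee\tr\hat H$.

The hypothesis of \eqref{l1} fails with probability at most $2pe^{-n\lambda^2/(32\sigma^2)}\le2n^{-4}$. Apply Lemma \ref{weights}(a) given the data, using \eqref{l1} when its hypothesis holds and \eqref{crude} otherwise. By the Cauchy--Schwarz inequality,
\[
\ee\tr\hat H\le\frac{Ca}{\lambda}\biggl(K+\frac{\sigma^2}{n^2\lambda}\biggr)\le\frac{CaK}{\lambda},
\]
since $\sigma^2\le n\lambda^2$ and $\lambda\le K$. \qed

\subsection*{Proof of Theorem \ref{mainthm}}
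The two problems now have different Gram matrices, and \eqref{proj} has to be replaced by Lemma \ref{random} of the Appendix. Rescale $Y$ so that $\sigma+K=1$, and let $t:=\sqrt{L/n}$. Then $\rho=Lt/\lambda\le1$, and so
\[
n^{-1/2}\le Lt\le\lambda\le K\le1.
\]
Let $P_n$ and $P$ denote the sample mean and the population mean of a function of $(Y,X)$, with $w$ held fixed. Put
\[
r:=Y-\bo\cdot X, \qquad \delta:=(P_n-P)(rX), \qquad v:=\hb-\bo.
\]
Note that $|r-\ve|\le4$, and that
\begin{equation}\label{diff}
\lambda(\hat\gamma-\gamma^\circ)=\delta-\hs v.
\end{equation}

Let $c_0$ and $C_0$ be the constants of Lemma \ref{random}, and let $C_1:=\max(2C_0,3/c_0)$. With $H^\circ=\Sigma_{S^\circ}^{-1}$, define
\[
T:=\bigl\{j\in S^\circ:|\bo_j|>C_1t\,(H^\circ_{jj})^{1/2}\bigr\}.
\]
Since $T\subseteq S^\circ$, we have $(\Sigma_T^{-1})_{jj}\le H^\circ_{jj}$ for $j\in T$. So the number $\Gamma$ in Lemma~\ref{random} satisfies
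\begin{equation}\label{gam}
\Gamma\le\|\bo\|_1/C_1\le c_0 \qquad\text{and}\qquad \Gamma\le t\tr H^\circ.
\end{equation}
Let $\Omega_0$ be the event $\|P_n(\ve X)\|_\infty\le\lambda/4$. It depends only on the data, and it fails with probability at most $2pe^{-L^3/32}\le Cn^{-4}$. Let $\Omega$ be the event that $\Omega_0$ occurs and the conclusions of Lemma \ref{random} hold both for $T$ and for the empty set. Then $\pp(\Omega^c\mid w)\le Cn^{-4}$. Using $|\hat S|\le n$ and \eqref{crude}, we get
\[
\ee(d\,1_{\Omega^c})\le Cs/n, \qquad \ee(\|v\|_1^21_{\Omega^c})\le C\lambda^{-2}n^{-2}\le C/n.
\]
Since $\rho\ge K\rho\ge n^{-1/2}$ and $K\lambda\ge1/n$, the event $\Omega^c$ can be ignored in all four bounds. On $\Omega_0$ we have $\|\hb\|_1\le7K$ for all $w$. Thus, with $k_0:=|\hat S|+|S^\circ|$, Lemma \ref{weights}(a) gives
\begin{equation}\label{size}
\ee(k_01_{\Omega_0})\le CaK/\lambda.
\end{equation}

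\smallskip
\emph{Step 1: the prediction error and the mean of $d$.} Apply Lemma \ref{random} with the empty set and $u=v$. By \eqref{diff}, $\Phi(v)=\sum_jB_j$. So on $\Omega$,
\begin{equation}\label{first}
\sum_jB_j+\tfrac14\|v\|_\Sigma^2+\tfrac14\|v\|_{\hs}^2\le Ct^2k_0.
\end{equation}
(This is trivial if $k_0=0$.) By \eqref{size}, $\ee(\|v\|_\Sigma^21_\Omega)\le Ct^2aK/\lambda\le CK\lambda$. Together with \eqref{target}, this proves the second bound in \eqref{main2}.

Let $N(h):=\#\{j:\min(\hat\mu_j,\mu_j^\circ)\le h\}$. By Lemmas \ref{compare} and \ref{weights}(b),
\begin{equation}\label{count}
d\le N(h)+\frac1{\lambda^2h^2}\sum_jB_j, \qquad \ee N(h)\le2\sinh(ah)(2+\ee k_0).
\end{equation}
Take $h=\rho^{2/3}/a$. Then \eqref{first} and \eqref{count} give $\ee(d)\le C\rho^{2/3}(2+\ee k_0)$. But $2+\ee k_0\le2s+\ee(d)$. So if $\rho$ is small enough, then $\ee(d)\le C\rho^{2/3}s$ and $2+\ee k_0\le Cs$.

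\smallskip
\emph{Step 2: the sharper bound for $d$.} Let $\zeta$ be the vector in Lemma \ref{random} for the set $T$, and let $u:=v-\zeta$. On $\Omega$ we have $|\zeta_j|\le|\bo_j|/2$ for all $j$, and so $\|u\|_1\le12$. By \eqref{diff}, $\Phi(u)=\lambda(\hat\gamma-\gamma^\circ)\cdot u$. We claim that
\[
\lambda(\hat\gamma_j-\gamma_j^\circ)u_j\ge B_j/2\quad\text{for every } j.
\]
Indeed, if $j\notin T$, then $u_j=v_j$. If $j\in T\setminus D$, then both sides vanish. If $j\in T\cap D$, then $|v_j|\ge|\bo_j|\ge2|\zeta_j|$.

The vector $u$ has at most $d+|S^\circ\setminus T|$ nonzero coordinates outside $T$. Therefore Lemma \ref{random} gives a universal constant $C_2$ such that on $\Omega$,
\[
\sum_jB_j\le C_2t^2\bigl(d+|S^\circ\setminus T|+\Gamma|S^\circ|\bigr).
\]
(This is trivial if $d=0$.) Use this in \eqref{count} with $h=\sqrt{2C_2}\,t/\lambda$, and apply \eqref{gam}. We find that on $\Omega$,
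\[
d\le2N(h)+|S^\circ\setminus T|+t\,|S^\circ|\tr H^\circ.
\]
The first two terms have expectation at most $C\rho s$, by \eqref{count}, Step 1 and Lemma \ref{weights}(d). For the third, the Cauchy--Schwarz inequality and \eqref{target} give
\[
\ee\sqrt{t\,|S^\circ|\tr H^\circ}\le\sqrt{ts\cdot24LK/\lambda}\le C\sqrt{\rho s}.
\]
This completes the proof of \eqref{main1}.

\smallskip
\emph{Step 3: the coefficients.} Fix data in $\Omega_0$. For $0\le x\le1$, consider the problem
\[
G(x):=(1-x)\Sigma+x\hs, \qquad b(x):=(1-x)P(YX)+xP_n(YX).
\]
It satisfies the hypothesis of \eqref{l1}. The matrices $G(x)$ with $0<x<1$ have a common null space. So for almost every $w$, the solution $\beta(x)$ is unique for all $x$. Being bounded, it is continuous in $x$, and it runs from $\bo$ to $\hb$. By \eqref{kkt}, the set of $x$ at which a given sign vector occurs is described by finitely many polynomial inequalities. Hence $\beta(x)$ is piecewise smooth.

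Let $H(x)$ be the inverse of $G(x)$ restricted to the support of $\beta(x)$. Differentiating \eqref{kkt} on one piece shows that $G(x)\beta'(x)$ agrees with
\[
\delta-(\hs-\Sigma)(\beta(x)-\bo)
\]
on that support. Take the inner product with $\beta'(x)$ and integrate. By \eqref{diff},
\[
\int_0^1\|\beta'(x)\|_{G(x)}^2\,dx=\delta\cdot v-\tfrac12v\cdot(\hs-\Sigma)v=\sum_jB_j+\tfrac12\|v\|_\Sigma^2+\tfrac12\|v\|_{\hs}^2.
\]
On $\Omega$ this is at most $Ct^2k_0$, by \eqref{first}. Also $\|\beta'(x)\|_2^2\le\tr H(x)\,\|\beta'(x)\|_{G(x)}^2$. Thus on $\Omega$,
\[
\|v\|_2\le\int_0^1\|\beta'(x)\|_2\,dx\le Ct\sqrt{k_0}\,\biggl(\int_0^1\tr H(x)\,dx\biggr)^{1/2}.
\]
For each $x$ and all data in $\Omega_0$, Lemma \ref{weights}(a) bounds the mean of $\tr H(x)$ over the weights by $14aK/\lambda$. By \eqref{size} and the Cauchy--Schwarz inequality, $\ee(\|v\|_21_\Omega)\le CtaK/\lambda\le CK\rho$. \qed

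\section*{Appendix}
The following lemma is the substitute for \eqref{proj} in a random design. Its point is that each coordinate in $T$ costs only $\Gamma t^2$, while each coordinate outside $T$ costs $t^2$. We assume that $M=1$, $\sigma\le1$ and $t=\sqrt{L/n}\le1$, and we write $\Delta:=P_n-P$.

\begin{lmm}\label{random}
Let $r=\ve+r_0(X)$, where $r_0$ is a nonrandom function with $|r_0|\le4$, and let $\delta:=\Delta(rX)$. Let $T$ be a nonrandom set, possibly empty, such that $\Sigma_T$ is invertible. Let $\zeta$ equal $\Sigma_T^{-1}\delta_T$ on $T$ and zero elsewhere. Define
\[
\Gamma:=t\sum_{j\in T}(\Sigma_T^{-1})_{jj}^{1/2}, \qquad \Phi(u):=(\delta-\hs\zeta)\cdot u-\|u\|_{\hs}^2.
\]
There are universal constants $c_0$, $C_0$ and $C$ such that if $\Gamma\le c_0$, then the following hold with probability at least $1-Cn^{-4}$.
\begin{enumerate}
\item[(i)] $|\zeta_j|\le C_0t\,(\Sigma_T^{-1})_{jj}^{1/2}$ for all $j\in T$.
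\item[(ii)] For every integer $k\ge1$, and every $u$ with $\|u\|_1\le12$ that has at most $k$ nonzero coordinates outside $T$,
\[
\Phi(u)+\tfrac14\|u\|_\Sigma^2+\tfrac14\|u\|_{\hs}^2\le Ct^2(k+\Gamma|T|).
\]
\end{enumerate}
\end{lmm}
\begin{proof}
The inequality $e^{y-y^2/2}\le1+y+y^2/2$ holds for all real $y$. As in \cite{bercu}, it implies that for every bounded function $\phi$ of $X$,
\begin{equation}\label{self}
\ee\exp\Bigl(n\Delta\phi-\frac n2(P_n+P)\phi^2\Bigr)\le1.
\end{equation}
Apply this to $\eta r_0\phi$, and use the fact that $P_n(\ve\phi)$ is Gaussian given the covariates. It follows that for any $\eta,x>0$, with probability at least $1-2e^{-x}$,
\begin{equation}\label{mult}
\Delta(r\phi)\le9\eta(P_n+P)\phi^2+\frac{2x}{n\eta}.
\end{equation}

Let $\xi:=\Sigma_T^{-1/2}X_T$, $Q:=\Delta(\xi\xi^\top)$ and $z:=\Delta(r\xi)$. If $T$ is empty, all terms involving these are to be omitted. We have $P(\xi\xi^\top)=I$, $\|\xi\|_2\le\Gamma/t$ and $\zeta\cdot X=z\cdot\xi$.

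We use the matrix Bernstein inequality \cite{tropp} in the following form. If $A_1,\ldots,A_n$ are i.i.d.\ centered symmetric matrices of order at most $p$, with $\|A_i\|\le\kappa$ and $\|\ee A_i^2\|\le\kappa$, then
\[
\pp\Bigl(\Bigl\|\frac1n\sum_iA_i\Bigr\|\ge y\Bigr)\le2pe^{-3ny^2/(8\kappa)}\qquad\text{for }0<y\le1.
\]
Take $\kappa=\Gamma^2/t^2$, $y=4\Gamma$ and $c_0\le1/4$. Then $\|Q\|\le4\Gamma\le1$ with probability at least $1-2n^{-4}$.

Now use \eqref{mult} with $\eta=t$ and $x=5L$, for the functions $\pm X_j$ and $\pm e\cdot\xi$. Here $e$ runs over the coordinate vectors and the normalized columns of $\Sigma_T^{-1/2}$. With probability at least $1-Cn^{-4}$, we obtain (i) together with
\begin{equation}\label{good}
\|Q\|\le4\Gamma, \qquad \|z\|_2^2\le Ct^2|T|, \qquad |z\cdot\xi|\le\|\zeta\|_1\le C\Gamma, \qquad \|\delta\|_\infty\le C.
\end{equation}

We turn to (ii). Under \eqref{good}, its left side is $C$-Lipschitz for the $\ell^1$ norm on the ball $\|u\|_1\le12$. Rounding the coordinates outside $T$ towards zero, to multiples of $1/(np)$, changes it by at most $C/n\le Ct^2$. So we may assume that $(u_j)_{j\notin T}$ is one of at most $(1+24np^2)^k\le e^{CkL}$ grid vectors. For each grid vector, fix an extension $u^0\in\rr^p$ that has the smallest $\Sigma$-seminorm among its extensions with $\ell^1$ norm at most $12$. Let $g:=u^0\cdot X$. With $U:=\|u\|_\Sigma^2$, we can then write
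\[
u\cdot X=g+\theta\cdot\xi, \qquad |g|\le12, \qquad Pg^2\le U, \qquad \|\theta\|_2^2\le4U.
\]
Let $g^\perp:=g-P(g\xi)\cdot\xi$. Since $\delta\cdot u-\zeta\cdot\Sigma u=\Delta(rg^\perp)$, the left side of (ii) equals
\begin{equation}\label{expand}
\Delta(rg^\perp)-z\cdot\Delta(g\xi)-\theta\cdot Qz-\tfrac34\bigl(\Delta(g^2)+2\theta\cdot\Delta(g\xi)+\theta\cdot Q\theta\bigr)-\tfrac12U.
\end{equation}

Let $\eta\in(0,1/2]$ be a constant to be chosen, and set $c_0:=\eta^2$. For a fixed $g$ and $x>0$, the following three bounds hold with probability at least $1-5e^{-x}$, the last one for all $y\in\rr^T$ simultaneously:
\begin{align}
|\Delta(g^2)|&\le\eta Pg^2+\frac{Cx}{n\eta},\label{e1}\\
\Delta(rg^\perp)&\le9\eta(P_n+P)(g^\perp)^2+\frac{2x}{n\eta},\label{e2}\\
y\cdot\Delta(g\xi)&\le\tfrac12(P_n+P)\bigl[g^2((y\cdot\xi)^2+\Gamma)\bigr]+\tfrac12\Gamma\|y\|_2^2+\frac xn.\label{e3}
\end{align}
The first is Bernstein's inequality, and the second is \eqref{mult}. For the third we use Gaussian smoothing, as in Audibert and Catoni \cite{ac}. Let $W(y)$ be the exponent in \eqref{self} for $\phi=g\,(y\cdot\xi)$. Let $\nu_y$ be the normal law with mean $y$ and covariance $(t^2/\Gamma)I$. By \eqref{self} and Markov's inequality, $\int e^W d\nu_0\le e^x$ with probability at least $1-e^{-x}$. On this event, Jensen's inequality gives
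\[
\int W\,d\nu_y\le x+\int\log\frac{d\nu_y}{d\nu_0}\,d\nu_y=x+\frac{\Gamma\|y\|_2^2}{2t^2}
\]
for all $y$. This implies \eqref{e3}, because $(t^2/\Gamma)\|\xi\|_2^2\le\Gamma$ and $nt^2=L\ge1$.

Take $x$ to be a large constant multiple of $kL$. By a union bound, \eqref{e1}--\eqref{e3} then hold for all $k$ and all grid vectors with probability at least $1-Cn^{-4}$, and $x/n\le Ckt^2$. From \eqref{e1} and $\|Q\|\le1$, we get
\[
(P_n+P)g^2+(P_n+P)(g^\perp)^2\le CU+Ckt^2/\eta, \qquad (P_n+P)(\theta\cdot\xi)^2\le12U.
\]
Here and below, $C$ does not depend on $\eta$. We claim that each term of \eqref{expand} except the last is at most
\[
C\eta U+Ct^2(k+\Gamma|T|)/\eta.
\]
For the terms $\Delta(rg^\perp)$ and $\Delta(g^2)$, use \eqref{e2} and \eqref{e1}. For the two terms containing $Q$, use \eqref{good}, which bounds them by $C\Gamma(U+t^2|T|)$. For $-z\cdot\Delta(g\xi)$, use \eqref{e3} with $y=-z$, together with \eqref{good}. For $-\theta\cdot\Delta(g\xi)$, use \eqref{e3} with $y=-\eta\theta$, divide by $\eta$, and recall that $|g|\le12$ and $\Gamma\le\eta^2$.

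If $\eta$ is a small enough universal constant, the multiples of $U$ are absorbed by the term $-U/2$ in \eqref{expand}. This proves (ii).
\end{proof}

\end{document}
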